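\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\DeclareMathOperator{\MorphIm}{MorphIm}
\DeclareMathOperator{\Orb}{Orb}
\DeclareMathOperator{\Iter}{Iter}
\DeclareMathOperator{\Code}{Code}
\DeclareMathOperator{\Dig}{Dig}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\title{Word Equations with One Morphism:\\ A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

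\begin{abstract}
Word equations remain decidable when they may apply permutations of the
alphabet to their variables. We ask which other morphisms can be allowed.
Let $A$ be a finite alphabet with at least two letters, and fix a morphism
$h:A^*\to A^*$. We prove that word equations with constraints $y=h(x)$ have
a decidable satisfiability problem if and only if $h$ permutes the letters
or erases all of them. If $h$ is neither a permutation nor periodic, one
equation and one constraint suffice for undecidability. The proof is a
reduction from word equations with length constraints, which were recently
shown to be undecidable. Independently of that result, we show that word
equations with the predicate ``$y$ is the image of $x$ under some morphism''
existentially define exactly the recursively enumerable relations on $A^*$.
For two letters, this settles a question of Day, Ganesh, He, Manea and
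Nowotka.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A=\{\ta,\tb,\ldots\}$ be a finite alphabet with at least two letters,
and let $X$ be a set of variables. A \emph{word equation} $U=V$, with
$U,V\in(A\cup X)^*$, asks for values of the variables in $A^*$ that make its
two sides equal. Given a morphism $h:A^*\to A^*$, one may also require that
some variables be the images under $h$ of others. For example, let
$h(\ta)=\ta$ and $h(\tb)=\ta\tb$, and consider $\tb\,h(z)=z\,t$. For every
$k$, there is a solution with $z=\tb\,h(\tb)\cdots h^{k-1}(\tb)$ and
$t=h^k(\tb)=\ta^k\tb$. There are further solutions, such as $z=t=\tb\ta$.

Makanin~\cite{makanin} gave an algorithm for plain word equations. It follows
from the work of Dahmani and Guirardel~\cite{dg} that an algorithm still
exists if permutations of $A$ may be applied to the variables. Diekert and
Elder~\cite{de} later described the full solution sets of these
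\emph{twisted} word equations. On the negative side, Post's correspondence
problem~\cite{post} yields undecidability for suitably chosen morphisms, and
Lin and Barcel\'o~\cite{lb} used it to treat the replace-all operation of
string solvers. Such a reduction stores a computation in the morphisms
themselves. It gives no information about a morphism prescribed in advance,
and over two letters the correspondence problem is decidable~\cite{ekr}.

Some very simple morphisms are known to cause undecidability because they
count. B\"uchi and Senger~\cite{bs} proved this for the two projections onto
$\ta^*$ and $\tb^*$, used together. The morphism sending every letter to
$\ta$ amounts to length constraints. Their status was open for decades, until
Gambhir~\cite{gambhir} proved undecidability in a preprint of December 2026.
A second proof appears in~\cite{ternary}.

Day, Ganesh, He, Manea and Nowotka~\cite{day} studied a range of extensions
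of word equations. One of them is the predicate $\MorphIm(x,y)$, which states
that \emph{some} morphism $A^*\to A^*$ maps $x$ to $y$. They defined
multiplication from it when $|A|\geq3$, and asked whether two letters are
enough. Their predicate suggests a second question, which to our knowledge
has not been considered. If the morphism is fixed instead of quantified,
exactly which morphisms preserve decidability?

\paragraph{Our Contributions:}
We answer both questions. Our main result, Theorem~\ref{thm:dichotomy}, is
that word equations with a fixed morphism $h$ are decidable only in the two
cases that were already understood: $h$ permutes the letters, or $h$ erases
every letter. Undecidability therefore holds for the Fibonacci morphism, for
the Thue--Morse morphism, and even for the morphism in the example above. It
also holds for the operation that replaces all occurrences of one fixed
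letter $c$ by one fixed word $w\neq c$. No length constraints or regular
constraints are needed. Moreover, if $h$ is not a permutation and the images
of the letters are not all powers of one word, then a single equation with a
single constraint $y=h(x)$ suffices (Theorem~\ref{thm:single}).

We use Gambhir's theorem as a black box, and do not give a new proof of it.
When $h$ is not injective, the reduction is short: two different words with
the same image serve as two letters of the same length. The substance lies in
the injective case. There the constraint $h(x)=h(y)$ says only that $x=y$,
and $h$ offers no evident way to count. We show that word equations can
\emph{iterate} a suitably modified power of $h$, applying it the same unknown
number of times to several words. We then represent binary words in such a
way that the number of iterations takes the place of their length.

Our second result, Theorem~\ref{thm:re}, does not depend on Gambhir's
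theorem. For every $|A|\geq2$, the relations existentially definable from
word equations and $\MorphIm$ are exactly the recursively enumerable ones.
This answers the question from~\cite{day}, and it strengthens the result
proved there for $|A|\geq3$, which concerns only words that encode numbers in
unary. The closest characterizations known to us concern other predicates.
Baumann, Ganardi, Thinniyam and Zetzsche~\cite{bgtz} obtained all recursively
enumerable relations from the subword order over at least three letters. Day,
Ganesh, Grewal and Manea~\cite{dggm} obtained all recursively enumerable
languages from concatenation and visibly pushdown constraints.

\paragraph{Organization:}
Section~\ref{sec:prelim} fixes notation and states the results we rely on.
Section~\ref{sec:iter} shows how to iterate an injective morphism.
Section~\ref{sec:fixed} proves the dichotomy, and Section~\ref{sec:unknown}
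treats $\MorphIm$. Section~\ref{sec:conclusion} gives an overview and some
open problems.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $A$ is finite, $|A|\geq2$, and $\ta,\tb\in A$ are distinct. We
write $\N=\{0,1,\ldots\}$. The empty word is $\eps$, the length of $w$ is
$|w|$, and $|w|_c$ counts the occurrences of the letter $c$ in $w$. A
\emph{pattern} is a word over $A\cup X$. A nonempty word is \emph{primitive}
if it is not a power of a shorter word.

Unless another domain is given, a \emph{morphism} maps $A^*$ to $A^*$. We
call $h$ a \emph{permutation} if it permutes $A$, \emph{trivial} if
$h(c)=\eps$ for all $c\in A$, and \emph{periodic} if the words $h(c)$,
$c\in A$, commute pairwise. An injective morphism erases no letter.

For a set $H$ of morphisms, $\Sigma_1+H$ is the existential theory of word
equations over $A^*$ with an additional predicate $y=h(x)$ for each $h\in H$.
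We write $\Sigma_1+h$ if $H=\{h\}$, and define $\Sigma_1+\MorphIm$ in the
same way. A relation is \emph{definable from} a predicate if it is defined by
a formula built from word equations and that predicate using only $\land$,
$\lor$ and $\exists$. We call such formulas \emph{positive}. Patterns may be
used as arguments of predicates, since an equation can give them a name.
Every existential formula over plain word equations, with or without
negation, can effectively be written as one equation with additional
existentially quantified variables~\cite{kmp}.

The following facts are classical; see~\cite{lothaire}.

\begin{lemma}\label{lem:facts}
Let $x$ and $y$ be nonempty words.
\begin{enumerate}
\item[(i)] The words $x$ and $y$ commute if and only if they are powers of
the same primitive word. If they do not commute, they satisfy no nontrivial
relation, that is, they freely generate $\{x,y\}^*$.
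\item[(ii)] If a power of $x$ and a power of $y$ have a common prefix, or a
common suffix, of length at least $|x|+|y|$, then $x$ and $y$ commute.
\item[(iii)] If $x$ is primitive, and a power of $x$ and a power of $y$ have
a common factor of length at least $|x|+|y|$, then $|x|$ divides $|y|$.
\item[(iv)] If $x$ and $y$ do not commute, then $x^3y^3$ is primitive.
\end{enumerate}
\end{lemma}

Items (ii) and (iii) follow from the theorem of Fine and Wilf. In (iii), the
common factor has period $\gcd(|x|,|y|)$ and contains a conjugate of $x$,
which is primitive. Item (iv) is a case of the theorem of Lyndon and
Sch\"utzenberger. By (i), the equation $xr=rx$ defines $x\in r^*$ whenever
$r$ is primitive.

We also use three deeper results.

\begin{theorem}[Gambhir {\cite[Theorem~5]{gambhir}}]\label{thm:length}
It is undecidable whether a finite conjunction of word equations $U=V$ and
length equalities $|U|=|V|$, where $U,V\in(\{0,1\}\cup X)^*$, has a solution
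in $\{0,1\}^*$.
\end{theorem}

\begin{theorem}[Dahmani and Guirardel~\cite{dg}; see also~\cite{de}]
\label{thm:twisted}
It is decidable whether a finite conjunction of word equations and
constraints $y=h(x)$, where each $h$ is a permutation, has a solution in
$A^*$.
\end{theorem}

The result in~\cite{dg} is stated for twisted equations with rational
constraints in a free group. The form above follows by restricting all
variables to the rational subset $A^*$ of the free group on $A$.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{mat}]
\label{thm:dprm}
Every recursively enumerable relation on $\N$ has a positive existential
definition in $(\N,0,1,+,\cdot)$.
\end{theorem}

\section{Iterating an Injective Morphism}
\label{sec:iter}

We begin with a way of storing two words in one, which involves no morphism.
For words or patterns $x$ and $y$, put
\[
\pair{x}{y}=(xxy)^3(xyy)^3 .
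\]
Patterns with the uniqueness property below are known as periodicity forcing
words, and go back to Culik and Karhum\"aki~\cite{ck}. This one is chosen for
its short proof.

\begin{lemma}\label{lem:pair}
Let $x,y\in A^*$ with $xy\neq yx$. Then $\pair{x}{y}$ is primitive. If
$x',y'\in A^*$ and $\pair{x}{y}=\pair{x'}{y'}$, then $x=x'$ and $y=y'$.
\end{lemma}
\begin{proof}
Let $P=xxy$ and $Q=xyy$. The equality $PQ=QP$ would be a nontrivial relation
between $x$ and $y$. So $P$ and $Q$ do not commute, and $P^3Q^3$ is primitive
by Lemma~\ref{lem:facts}(iv).

Let $P'=x'x'y'$ and $Q'=x'y'y'$, and suppose that $P^3Q^3=P'^3Q'^3$.
Comparing lengths gives $|xy|=|x'y'|$. Call this number $n$. Each of
$P,Q,P',Q'$ has length between $n$ and $2n$. Hence $P^3$ and $P'^3$ have a
common prefix of length $3\min(|P|,|P'|)\geq|P|+|P'|$, and $P$ commutes with
$P'$. Considering suffixes, we see that $Q$ commutes with $Q'$. Write
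$P=\rho^i$, $P'=\rho^{i'}$, $Q=\sigma^j$ and $Q'=\sigma^{j'}$. The words
$\rho$ and $\sigma$ do not commute, so the relation
$\rho^{3i}\sigma^{3j}=\rho^{3i'}\sigma^{3j'}$ is trivial, and $P=P'$. Finally
$|x|=|P|-n=|x'|$, which gives $x=x'$ and $y=y'$.
\end{proof}

For the rest of this section, $h$ is an injective morphism that is not a
permutation. Every fixed power of $h$ is definable from $h$, and we first
select a convenient one.

\begin{lemma}\label{lem:normal}
There are a power $f=h^m$, with $m\geq1$, and a letter, which we may take to
be $\ta$, such that one of the following holds.
\begin{enumerate}
\item[(I)] $|f(\ta)|_\ta\geq2$.
\item[(II)] $|f(\ta)|_\ta=1$ and $|f(\ta)|\geq2$. Moreover, $|f(c)|_\ta=0$
for every letter $c\neq\ta$ that occurs in a word of $f(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f=h^m$, write $c\to d$ if the letter $d$ occurs in $f(c)$. This relation
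is the $m$-th power of the corresponding relation for $h$. The relations on
$A$ form a finite monoid, so we can choose $m$ such that $\to$ is idempotent.
In particular, $\to$ is transitive. Call a letter $e$ \emph{looping} if
$e\to e$, and let $B$ be the set of letters occurring in words of $f(A)$. By
idempotence, every $d\in B$ is the end of arbitrarily long paths. A long path
repeats an inner vertex, so $e\to d$ for some looping $e$.

Let $Z$ be the set of looping letters $e$ with $|f(e)|\geq2$. Suppose that
$Z$ is empty. Then $f$ fixes every looping letter, so every letter of $B$ is
looping and fixed. Thus $f(f(c))=f(c)$ for all $c\in A$. By injectivity $f$
is the identity, so $h$ is an automorphism of $A^*$ and hence a permutation.
This contradiction shows that $Z\neq\emptyset$.

As $\to$ is a preorder on the finite set $Z$, there is a letter $\ta\in Z$
such that $e\to\ta$ implies $\ta\to e$ for all $e\in Z$. If neither (I) nor
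(II) holds, then $c\to\ta$ for some $c\in B\setminus\{\ta\}$. Choose a
looping $e$ with $e\to c$. Then $f(e)$ contains both $c$ and $\ta$, so
$e\in Z$ and $\ta\to e\to c$. Therefore $f(\ta)$ contains both $\ta$ and $c$,
and each of them contributes an $\ta$ to $f^2(\ta)$. So (I) holds for $f^2$.
\end{proof}

Fix such $f$ and $\ta$, and write $f(\ta)=u\ta v$, where $\ta$ does not occur
in $u$.

\begin{definition}\label{def:g}
Let $M=\ta A^*\cup\{\eps\}$. A \emph{block} is a word in
$\ta(A\setminus\{\ta\})^*$. The map $g:M\to M$ is given by $g(\eps)=\eps$ and
$g(\ta w)=\ta v\,f(w)\,u$.
\end{definition}

The set $M$ is a definable submonoid of $A^*$. It is closed under prefixes,
and each of its elements is a product of blocks in exactly one way. For
$x\in M$, the word $g(x)$ is characterized by
\[
u\,g(x)=f(x)\,u .
\]
It follows that $g$ is an injective morphism of $M$ whose graph is definable
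from $h$. Let $C=\max_{c\in A}|f(c)|$. Since $f$ erases no letter and
$|f(\ta)|\geq2$, we have
\begin{equation}\label{eq:growth}
|x|<|g(x)|\leq C|x|\qquad\text{for all }x\in M\setminus\{\eps\}.
\end{equation}

As in the example of Section~\ref{sec:intro}, the twisted conjugacy equation
$s\,g(z)=z\,t$ has a solution $z$ whenever $t$ is an iterate of $s$. The next
lemma says that any other possible $t$ lies between two consecutive iterates.

\begin{lemma}\label{lem:history}
Let $s,t,z\in M$ with $s\neq\eps$ and $s\,g(z)=z\,t$. Then there are $k\in\N$
and $p,q\in M$ such that $g^k(s)=pq$ and $t=q\,g(p)$.
\end{lemma}
\begin{proof}
We use induction on $|z|$, for all $s$ at once. If $|z|\leq|s|$, write
$s=zq$. Then $t=q\,g(z)$, and $q\in M$ because it is a prefix of $t$. So
$k=0$ and $p=z$ will do. Otherwise, write $z=sz'$. Cancelling $s$ gives
$g(z)=z't$. Thus $z'$ is a prefix of $g(z)$, so $z'\in M$, and
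$g(s)\,g(z')=z't$. Since $|z'|<|z|$, the induction hypothesis applies to
$g(s)$, $t$ and $z'$.
\end{proof}

We remove the unwanted values of $t$ by passing to a fixed power. Let
$J=2C+2$ and
\[
\Orb(s,t):=\ t\in M\ \land\ \exists z\in M.\ s^J g(z)=z\,t^J .
\]

\begin{lemma}\label{lem:orbit}
Let $s\in M$ be such that $g^k(s)$ is primitive for every $k\in\N$. Then
$\Orb(s,t)$ holds if and only if $t=g^k(s)$ for some $k\in\N$.
\end{lemma}
\begin{proof}
If $t=g^k(s)$, take $z=s^Jg(s^J)\cdots g^{k-1}(s^J)$, which is empty for
$k=0$.

Conversely, assume $\Orb(s,t)$. Lemma~\ref{lem:history}, applied to $s^J$ and
$t^J$, gives $k\in\N$ and $p,q\in M$ such that the primitive words $S=g^k(s)$
and $S'=g^{k+1}(s)$ satisfy
\[
S^J=pq,\qquad t^J=q\,g(p),\qquad S'^J=g(p)\,g(q).
\]
By~\eqref{eq:growth}, we have $|S|\leq|t|\leq|S'|\leq C|t|$. If $|t|=|S|$,
then $|g(p)|=|p|$, so $p=\eps$ and $t=S$. If $|t|=|S'|$, then $|g(q)|=|q|$,
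so $q=\eps$ and $t=S'$.

It remains to exclude $|S|<|t|<|S'|$. In this case $|S'|$ does not divide
$|t|$. Since $g(p)$ is a common factor of $S'^J$ and $t^J$,
Lemma~\ref{lem:facts}(iii) yields
\[
|g(p)|<|S'|+|t|\leq(C+1)|t|=\tfrac12J|t| .
\]
Consequently $|q|>\frac12J|t|\geq|S|+|t|$. Now $q$ is a common factor of
$S^J$ and $t^J$, so the same lemma shows that $|S|$ divides $|t|$. Thus
$|t|\geq2|S|$ and $|q|>J|S|$. This is impossible, because $q$ is a suffix of
$S^J$.
\end{proof}

Lemma~\ref{lem:pair} now serves two purposes. It provides the primitivity
required in Lemma~\ref{lem:orbit}, and it lets us carry along a record of the
number of iterations. We represent $k\in\N$ by the word $[k]=g^k(\ta)$.
By~\eqref{eq:growth}, these words are pairwise distinct.

\begin{proposition}\label{prop:iter}
The relation $\Iter=\{([k],x,g^k(x))\mid k\in\N,\ x\in M\}$ is definable from
$h$. So are the set $\{[k]\mid k\in\N\}$ and the relation
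$\{([k],[l],[k+l])\mid k,l\in\N\}$.
\end{proposition}
\begin{proof}
We claim that $\Iter(\kappa,x,y)$ is defined by
\[
x\in M\ \land\ \exists w.\
\Orb\bigl(\pair{\ta}{\ta\tb},\pair{\kappa}{w}\bigr)\land
\Orb\bigl(\pair{\ta}{\ta\tb x},\pair{\kappa}{wy}\bigr).
\]
For $x\in M$, the words $\ta$ and $\ta\tb x$ lie in $M$ and do not commute.
Since $g$ is injective, their images under $g^k$ do not commute either. Hence
\[
g^k\bigl(\pair{\ta}{\ta\tb x}\bigr)=\pair{[k]}{g^k(\ta\tb)\,g^k(x)}
\]
is primitive for all $k$. This includes the case $x=\eps$. By
Lemmas~\ref{lem:orbit} and~\ref{lem:pair}, the first occurrence of $\Orb$
says that $\kappa=[k]$ and $w=g^k(\ta\tb)$ for some $k$. The second says that
$\kappa=[l]$ and $wy=g^l(\ta\tb)\,g^l(x)$ for some $l$. Together they force
$k=l$ and $y=g^k(x)$, and these values satisfy both. This proves the claim.
The two remaining relations are defined by $\Iter(\kappa,\eps,\eps)$ and by
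$\Iter(\lambda,\eps,\eps)\land\Iter(\kappa,\lambda,\mu)$.
\end{proof}

\section{Undecidability with a Fixed Morphism}
\label{sec:fixed}

To apply Theorem~\ref{thm:length}, we encode binary words as elements of a
monoid in which lengths can be compared. We do not need to define the set of
correct encodings. It is enough to define a larger set whose elements can all
be decoded consistently.

\begin{lemma}\label{lem:transfer}
Let $h$ be a morphism, and let $T$ be a monoid whose elements are $n$-tuples
of words over $A$, for some fixed $n$. Let $\enc:\{0,1\}^*\to T$ and
$\dec:T\to\{0,1\}^*$ be monoid morphisms with $\dec(\enc(0))=0$ and
$\dec(\enc(1))=1$. Suppose that there are positive formulas of $\Sigma_1+h$
that
\begin{enumerate}
\item[(a)] define a set $D$ with $\enc(\{0,1\}^*)\subseteq D\subseteq T$;
\item[(b)] express, for $s,t\in T$, that a tuple $r$ is the product of $s$
and $t$;
\item[(c)] express, for $s,t\in T$, that $|\dec(s)|=|\dec(t)|$.
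\end{enumerate}
Then the truth of positive sentences of $\Sigma_1+h$ is undecidable.
\end{lemma}
\begin{proof}
Take a system as in Theorem~\ref{thm:length} and read it in $T$. The
constants $0$ and $1$ become $\enc(0)$ and $\enc(1)$, the variables range
over $D$, and $|U|=|V|$ becomes $|\dec(U)|=|\dec(V)|$. By (a)--(c), we can
effectively write a positive sentence stating that the new system is
solvable. Note that $\dec\circ\enc$ is the identity. If $\sigma$ solves the
original system, then $\enc\circ\,\sigma$ solves the new one. If $\tau$
solves the new system, then $\dec\circ\,\tau$ solves the original one.
\end{proof}

We treat the easier case first.

\begin{proposition}\label{prop:noninjective}
If $h$ is neither injective nor trivial, then the truth of positive sentences
of $\Sigma_1+h$ is undecidable.
\end{proposition}
\begin{proof}
If $h$ erases no letter, choose words $w_0\neq w_1$ with $h(w_0)=h(w_1)$, and
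let $K=A^*$. Otherwise, choose letters $c$ and $d$ with
$h(c)\neq\eps=h(d)$, and let $w_0=c$, $w_1=cd$ and $K=cA^*\cup\{\eps\}$. In
both cases $w_0,w_1\in K$ have the same nonempty image $w$, and every
nonempty word of $K$ has a nonempty image. Let
\[
D=T=\{x\in K\mid h(x)\in w^*\},
\]
a monoid under concatenation. Writing $w=r^m$ with $r$ primitive, we can
express $h(x)\in w^*$ by $\exists y.\ yr=ry\land h(x)=y^m$. So $T$ is
definable.

A \emph{cut} of $x\in T$ is a position given by a factorization $x=pq$ with
$p,q\in T$. The cuts divide $x$ into nonempty \emph{pieces}, which lie in
$T$. An inner position is a cut exactly when the prefix before it has its
image in $w^*$ and, in the erasing case, the next letter is $c$. Hence, for
$x,y\in T$, the pieces of $xy$ are those of $x$ followed by those of $y$. We
can therefore define a morphism $\dec$ by giving its values on pieces. Each
of $w_0$ and $w_1$ is a single piece, since its image is $w$. Put
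$\dec(w_1)=1$, and put $\dec(z)=0^i$ for every other piece $z$, where
$h(z)=w^i$. Finally, let $\enc(0)=w_0$ and $\enc(1)=w_1$.

For all $x\in T$ we have $h(x)=w^{|\dec(x)|}$. Thus $h(s)=h(t)$ expresses
condition~(c), and Lemma~\ref{lem:transfer} applies.
\end{proof}

For injective morphisms we use one monoid for each case of
Lemma~\ref{lem:normal}. The first is based on the numeration of positions in
iterated images due to Dumont and Thomas~\cite{dt}.

\begin{proposition}\label{prop:injective}
If $h$ is injective and not a permutation, then the truth of positive
sentences of $\Sigma_1+h$ is undecidable.
\end{proposition}
\begin{proof}
We keep the notation of Section~\ref{sec:iter} and put $G=g^2$. In both cases
below, the elements of $T$ are pairs $(x,k)\in M\times\N$, stored as
$(x,[k])$, and $\dec(x,k)$ has length $k$. So condition~(c) of
Lemma~\ref{lem:transfer} is equality of the second components. By
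Proposition~\ref{prop:iter}, we can express addition of these components.
Using $\Iter$ twice with the same first argument, we can also express
$y=G^k(x)$. This will give condition~(b) in both cases.

\medskip\noindent\emph{Case (I).}
Here $v$ contains $\ta$. Let $\gamma$ be the first block of $\ta v$. By
Definition~\ref{def:g}, for every nonempty $x\in M$ the word $g(x)$ has at
least two blocks, and the first is $\gamma$. Apply this to $\gamma$, and then
to the first two blocks of $g(\gamma)$. We find that the first block of
$G(\gamma)$ is $\gamma$, and that $G(\gamma)\in p\gamma M$ for some nonempty
$p\in M$.

Consider the infinite ordered tree with a root labelled $\gamma$, in which
the children of a node labelled $\delta$ are labelled by the successive
blocks of $G(\delta)$. The labels on level $k$ spell $G^k(\gamma)$. We name a
node on this level $(x,k)$, where $x$ is the product of the labels to its
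left on the same level. Its \emph{address} is the sequence
$(i_1,\ldots,i_k)$ such that the path from the root takes the $i_j$-th child
at step $j$. Let $D=T$ be the set of nodes labelled $\gamma$. By the
uniqueness of the factorization into blocks,
\[
T=\{(x,k)\in M\times\N\mid G^k(\gamma)\in x\gamma M\},
\]
and this set is definable.

The subtree below a node of $T$ is a copy of the whole tree. Therefore the
address of $(x,k)\in T$, followed by the address of $(y,l)\in T$, is again
the address of a node of $T$. This node is
\[
(x,k)\cdot(y,l)=(G^l(x)\,y,\ k+l),
\]
because the nodes to the left of $(x,k)$ contribute $G^l(x)$ to level $k+l$.
So $T$ is a monoid with identity $(\eps,0)$, and taking addresses is a
morphism. Obtain $\dec(x,k)$ from the address by writing $0$ for each step to
a first child and $1$ for each other step. With $\enc(0)=(\eps,1)$ and
$\enc(1)=(p,1)$, all hypotheses of Lemma~\ref{lem:transfer} hold.

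\medskip\noindent\emph{Case (II).}
Let $B$ be the set of letters occurring in words of $f(A)$, and let
$M_B=M\cap B^*$. Then $g(M)\subseteq M_B$. If $\ta w$ is a block over $B$,
none of $v$, $f(w)$ and $u$ contains $\ta$. Hence $g$ maps blocks over $B$ to
blocks over $B$. In particular, the words $[n]=g^n(\ta)$ are blocks. For
every block $\delta$ over $B$ and all $j,n\in\N$, we have
\begin{equation}\label{eq:ray}
g^j(\delta)=[n]\quad\Longleftrightarrow\quad
n\geq j\ \text{ and }\ \delta=[n-j].
\end{equation}
For $n\geq j$ this is the injectivity of $g$. For $n<j$, the left side would
give $g^{j-n}(\delta)=\ta$, contrary to~\eqref{eq:growth}.

The \emph{index sequence} of $x\in M_B$ is obtained by reading its blocks
from left to right, writing $n$ for each block of the form $[n]$ and skipping
all other blocks. By~\eqref{eq:ray}, the index sequence of $G^k(x)$ is that
of $x$ with $2k$ added to every entry.

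Let $T$ consist of $(\eps,0)$ and all pairs $(x,k)$ with $k\geq1$ and
$x\in\{[0],[1]\}M_B$. It is a monoid under
\[
(x,k)\cdot(y,l)=(x\,G^k(y),\ k+l).
\]
Define $\dec(x,k)=\beta_1\cdots\beta_k$, where $\beta_i$ is the parity of the
\emph{last} entry smaller than $2i$ in the index sequence of $x$. Such an
entry exists for $1\leq i\leq k$, because the first entry is $0$ or $1$.

To see that $\dec$ is a morphism, consider the $i$-th bit of
$\dec(x\,G^k(y),k+l)$. If $i\leq k$, all entries contributed by $G^k(y)$ are
at least $2k\geq2i$. So the bit is the $i$-th bit of $\dec(x,k)$. If $i=k+j$
with $1\leq j\leq l$, then $y$ has an entry smaller than $2j$. Let $n$ be the
last one. The last entry of $x\,G^k(y)$ smaller than $2i$ is then $n+2k$,
whatever $x$ may be. Its parity is the $j$-th bit of $\dec(y,l)$.

Put $\enc(0)=([0],1)$ and $\enc(1)=([1],1)$. These decode to $0$ and $1$. The
first component of the encoding of a nonempty binary word has the form
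$[0]G(y)$ or $[1]G(y)$ with $y\in M$. Hence the definable set
\[
D=\{(\eps,0)\}\cup\{(x,k)\mid k\geq1,\ x\in\{[0],[1]\}\,g(M)\}
\]
contains all encodings. It is contained in $T$, as $g(M)\subseteq M_B$. Again
Lemma~\ref{lem:transfer} applies.
\end{proof}

Together with Theorem~\ref{thm:twisted}, the two propositions cover all
morphisms.

\begin{theorem}\label{thm:dichotomy}
Let $A$ be a finite alphabet with $|A|\geq2$, and let $H$ be a set of
morphisms $A^*\to A^*$. If every member of $H$ is a permutation or trivial,
then $\Sigma_1+H$ is decidable. Otherwise it is undecidable, already for
positive sentences that use only one fixed member of $H$.
\end{theorem}
\begin{proof}
The second statement follows from Propositions~\ref{prop:noninjective}
and~\ref{prop:injective}. For the first, push negations to the atoms and
replace $y\neq h(x)$ by $\exists z.\ z=h(x)\land y\neq z$. If $h$ is trivial,
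replace $y=h(x)$ by $y=\eps$. After eliminating negated word equations
by~\cite{kmp} and passing to disjunctive normal form, we have finitely many
systems to which Theorem~\ref{thm:twisted} applies.
\end{proof}

The morphism that sends a letter $c$ to a word $w\neq c$ and fixes the other
letters is neither a permutation nor trivial. This gives the following case
of the theorem.

\begin{corollary}
Fix $c\in A$ and $w\in A^*$ with $w\neq c$. Word equations extended with the
function that replaces every occurrence of $c$ by $w$ are undecidable.
\end{corollary}

If $h$ is not periodic, all its applications can be merged into one.

\begin{theorem}\label{thm:single}
Fix a morphism $h$ that is neither a permutation nor periodic. It is
undecidable whether a given word equation, with two distinguished variables
$x$ and $y$, has a solution satisfying $y=h(x)$.
\end{theorem}
\begin{proof}
Since $h$ is not periodic, it is not trivial. By
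Theorem~\ref{thm:dichotomy}, it suffices to bring a positive sentence of
$\Sigma_1+h$ into the stated form. Move the quantifiers to the front. For
each atom $V=h(U)$, take new existentially quantified variables $x_i,y_i$,
replace the atom by $U=x_i\land V=y_i$, and conjoin $y_i=h(x_i)$ to the whole
quantifier-free part. This preserves truth because $h$ is a total function.

Choose letters $c,d$ with $h(cd)\neq h(dc)$. These two words have the same
length. Hence, for all words $x_1$ and $x_2$, the words $h(cd\,x_1)$ and
$h(dc\,x_2)$ do not commute. By Lemma~\ref{lem:pair}, the two constraints
$y_1=h(x_1)$ and $y_2=h(x_2)$ are together equivalent to
\[
\pair{h(cd)\,y_1}{h(dc)\,y_2}=h\bigl(\pair{cd\,x_1}{dc\,x_2}\bigr).
\]
Here $h(cd)$ and $h(dc)$ are constants. After naming the two patterns by new
variables, we have one constraint in place of two. Repeat this until a single
constraint remains, and turn the rest of the formula into one equation
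by~\cite{kmp}.
\end{proof}

\section{Expressibility with an Unknown Morphism}
\label{sec:unknown}

We now return to the predicate of~\cite{day}. In this section,
\emph{definable} means definable from $\MorphIm$. We first define letter
counting, then the application of a morphism given by variables, and finally
a numerical code for arbitrary words.

\begin{lemma}\label{lem:count}
For every $c\in A$, the relation $y=c^{|x|_c}$ is definable.
\end{lemma}
\begin{proof}
By symmetry, let $c=\ta$. Require $y\ta=\ta y$, so that $y=\ta^m$ for some
$m$. For each letter $d\neq\ta$, take an existentially quantified variable
$z_d$ and require
\[
z_dd=dz_d\ \land\ \MorphIm(yy\ta\ta,\ z_dd).
\]
This says that $z_dd$ is a power of $d$ whose length is a positive multiple
of $2m+2$. Let $W$ be the product of the patterns $z_dd$ in some fixed order,
and require finally
\[
\MorphIm(xy\ta W,\ yy\ta).
\]
If $|x|_\ta=m$, the projection onto $\ta^*$ witnesses this last condition.
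Conversely, every $d\neq\ta$ occurs more than $2m+1$ times in $W$, so a
morphism mapping $xy\ta W$ to $\ta^{2m+1}$ must erase it. Thus $|x|_\ta+m+1$
divides $2m+1$. This divisor exceeds half of $2m+1$, so it equals $2m+1$, and
$|x|_\ta=m$.
\end{proof}

Arithmetic now follows as in B\"uchi and Senger~\cite{bs}. Represent $i\in\N$
by $\ta^i$, so that addition is concatenation. For $c\neq\ta$, a word of
$(\ta c)^*$ links $c^i$ to $\ta^i$, by Lemma~\ref{lem:count}. Hence the
numbers $|x|_c$ and $|x|$ are definable functions of $x$. Furthermore, $k=ij$
holds exactly when some word $z$ commuting with the primitive word
$\ta^i\tb$ has $|z|_\tb=j$ and $|z|_\ta=k$. By Theorem~\ref{thm:dprm}, we may
therefore use any recursively enumerable condition on numbers and letter
counts. We may also use powers with variable exponents, since $y=x^k$ is
equivalent to $xy=yx\land|y|=k|x|$.

Write $A=\{c_1,\ldots,c_n\}$. The next lemma forces the morphism hidden in
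$\MorphIm$ to be one of our choice.

\begin{lemma}\label{lem:apply}
The following relation between words $u_1,\ldots,u_n,x,y$ is definable:
$y=\varphi(x)$, where $\varphi$ is the morphism with $\varphi(c_i)=u_i$ for
all $i$.
\end{lemma}
\begin{proof}
Let $\ell_i=|u_i|$. Call a tuple $(N_1,\ldots,N_n)$ of positive integers
\emph{rigid} for $\ell=(\ell_1,\ldots,\ell_n)$ if $\ell$ is the only solution
$\ell'\in\N^n$ of
\begin{equation}\label{eq:rigid}
\sum_iN_i\ell'_i=\sum_iN_i\ell_i .
\end{equation}
Rigidity is decidable by a finite search, and hence definable. Our formula
states that $|y|=\sum_i|x|_{c_i}\ell_i$, and that there are
$k_1,\ldots,k_n\geq1$ for which the numbers $N_i=k_i+|x|_{c_i}$ form a rigid
tuple for $\ell$ and
\[
\MorphIm\bigl(c_1^{k_1}\cdots c_n^{k_n}\,x,\ \
u_1^{k_1}\cdots u_n^{k_n}\,y\bigr).
\]
Suppose that the formula holds, and let $\psi$ be a witnessing morphism. The
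lengths $\ell'_i=|\psi(c_i)|$ satisfy~\eqref{eq:rigid}, so
$|\psi(c_i)|=|u_i|$ for all $i$. Comparing the two words from left to right
gives $\psi(c_i)=u_i$ and then $y=\psi(x)=\varphi(x)$.

Conversely, let $y=\varphi(x)$. We only need a rigid tuple with all entries
greater than $|x|$. Choose distinct primes $q_1,\ldots,q_n$, each greater
than $|x|$ and than all the $\ell_j$. Put $N_i=\prod_{j\neq i}q_j$. Since
$n\geq2$, we have $N_i>|x|$. Reducing~\eqref{eq:rigid} modulo $q_i$ gives
$\ell'_i\equiv\ell_i\pmod{q_i}$, and so $\ell'_i\geq\ell_i$. This holds for
every $i$, so~\eqref{eq:rigid} forces $\ell'=\ell$.
\end{proof}

Letter counts do not reveal the order of the letters in a word $w$. To read
that order, we make $w$ the image of a letter and inspect one position of the
resulting fixed point. This uses the standard description of fixed points of
uniform morphisms by digits~\cite{cobham}.

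Number the positions of a word from $0$, and let $\Pos(w)$ be the set of
positions of $\ta$ in $w$. For $L\geq2$ and $N\in\N$, let $\Dig(L,N)$ consist
of $0$ and the digits of $N$ in base $L$.

\begin{lemma}\label{lem:code}
There is a positive formula $\Code(w,L,N)$ that, for
$w\in\ta\tb\{\ta,\tb\}^*$, holds if and only if $L=|w|$ and
$\Dig(L,N)=\Pos(w)$.
\end{lemma}
\begin{proof}
Let $L=|w|$, and let $\varphi$ map $\ta$ to $w$ and every other letter to
$\tb^L$. Since $w$ begins with $\ta$ and $L\geq2$, the words $\varphi^k(\ta)$
are longer and longer prefixes of an infinite word $\omega$ fixed by
$\varphi$. For $0\leq r<L$, position $Li+r$ of $\omega$ carries $\ta$ exactly
when position $i$ does and $r\in\Pos(w)$. As $0\in\Pos(w)$, induction on the
number of digits gives
\begin{equation}\label{eq:digits}
\text{position $N$ of $\omega$ carries $\ta$}
\quad\Longleftrightarrow\quad \Dig(L,N)\subseteq\Pos(w).
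\end{equation}

A word $p\in\ta A^*$ is a prefix of $\omega$ if and only if it is a prefix of
$\varphi(p)$. Indeed, if $p$ is a prefix of $\omega$, then so is the longer
word $\varphi(p)$. If $p$ is a prefix of $\varphi(p)$, then it is a prefix of
every $\varphi^k(p)$. This word begins with $\varphi^k(\ta)$, which is longer
than $p$ for large $k$.

Let $\Code(w,L,N)$ state that $L=|w|\geq2$, that $\Dig(L,N)$ has exactly
$|w|_\ta$ elements, and that some word $p$ of length $N+1$ begins with $\ta$,
ends with $\ta$ and is a prefix of $\varphi(p)$. This is definable by
Lemma~\ref{lem:apply}. By~\eqref{eq:digits}, the condition on $p$ says that
$\Dig(L,N)\subseteq\Pos(w)$. The condition on the number of elements turns
the inclusion into an equality.
\end{proof}

It remains to transfer Theorem~\ref{thm:dprm} along this coding. That a
definable correspondence between words and numbers suffices for this purpose
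is also noted in~\cite{bgtz}.

\begin{theorem}\label{thm:re}
Let $A$ be a finite alphabet with $|A|\geq2$. A relation $R\subseteq(A^*)^r$
is definable from word equations and $\MorphIm$ if and only if it is
recursively enumerable. In particular, $\Sigma_1+\MorphIm$ is undecidable
over two letters.
\end{theorem}
\begin{proof}
The predicate $\MorphIm(x,y)$ is decidable, since the image of each letter of
$x$ must be a factor of $y$. So every definable relation is recursively
enumerable.

For the converse, let $\chi_i$ be the morphism that maps $c_i$ to $\ta$ and
all other letters to $\tb$. Call $(L,N_1,\ldots,N_n)$ a \emph{name} of
$x\in A^*$ if
\[
\Code(\ta\tb\,\chi_i(x),L,N_i)\qquad\text{for }1\leq i\leq n .
\]
By Lemmas~\ref{lem:apply} and~\ref{lem:code}, being a name of $x$ is both
definable and decidable. Every word has a name, because every subset of
$\{0,\ldots,L-1\}$ containing $0$ is of the form $\Dig(L,N)$. A name
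determines the length of $x$ and the positions of each letter, so different
words have no name in common.

Let $R$ be recursively enumerable, and let $R'\subseteq\N^{r(n+1)}$ consist
of all $(\nu_1,\ldots,\nu_r)$ such that, for some $(x_1,\ldots,x_r)\in R$,
each $\nu_j$ is a name of $x_j$. Then $R'$ is recursively enumerable, and
hence definable. A tuple of words lies in $R$ exactly when its components
have names forming a tuple in $R'$. This defines $R$. Taking for $R$ an
undecidable, recursively enumerable language gives the last statement.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined, for every morphism of a finitely generated free monoid of
rank at least two, whether word equations extended with it are decidable.
Table~\ref{tab:summary} collects the results. The undecidability statements
for fixed morphisms rest on Theorem~\ref{thm:length}, whereas the result on
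$\MorphIm$ rests on Theorem~\ref{thm:dprm}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{4.1cm}p{4.7cm}l}
\toprule
Morphism & Extended word equations & Reference\\
\midrule
fixed; permutation or trivial & decidable & \cite{dg,de}\\
fixed; periodic, not trivial & undecidable & Theorem~\ref{thm:dichotomy}\\
fixed; any other & undecidable for one equation and one constraint &
Theorem~\ref{thm:single}\\
unknown ($\MorphIm$) & define exactly the recursively enumerable relations &
Theorem~\ref{thm:re}\\
\bottomrule
\end{tabular}
\caption{Word equations with a morphism, over a finite alphabet with at least
two letters.}
\label{tab:summary}
\end{table}

Theorem~\ref{thm:re} also places $\MorphIm$ among the extensions considered
in~\cite{day}. Abelian equivalence, projection, the subword order, shuffle,
insertion and erasure are decidable relations, so each of them, and the
negation of each, is definable from $\MorphIm$.

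Several questions remain. Our proof of Theorem~\ref{thm:single} does not
cover nontrivial periodic morphisms, where one constraint amounts to a single
linear condition on letter counts. We do not know which fixed morphisms
define all recursively enumerable relations, nor whether some finite set of
fixed morphisms over two letters defines $\MorphIm$. Finally, the twisted
equations of~\cite{dg} come from a question of Makanin about automorphisms of
free groups. Our arguments use the absence of cancellation, and it would be
interesting to know whether a similar dichotomy holds in that setting.

\begin{thebibliography}{99}

\bibitem{bgtz}
P.~Baumann, M.~Ganardi, R.~S. Thinniyam, and G.~Zetzsche. 2023.
Existential definability over the subword ordering.
\emph{Log. Methods Comput. Sci.} 19, 4. arXiv:2210.15642.

\bibitem{bs}
J.~R. B\"uchi and S.~Senger. 1990.
Definability in the existential theory of concatenation and undecidable
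extensions of this theory.
In \emph{The Collected Works of J. Richard B\"uchi}. Springer, 671--683.

\bibitem{cobham}
A.~Cobham. 1972. Uniform tag sequences.
\emph{Math. Systems Theory} 6, 164--192.

\bibitem{ck}
K.~Culik~II and J.~Karhum\"aki. 1980.
On the equality sets for homomorphisms on free monoids with two generators.
\emph{RAIRO Inform. Th\'eor.} 14, 349--369.

\bibitem{dg}
F.~Dahmani and V.~Guirardel. 2010.
Foliations for solving equations in groups: free, virtually free, and
hyperbolic groups. \emph{J. Topol.} 3, 343--404.

\bibitem{dggm}
J.~D. Day, V.~Ganesh, N.~Grewal, and F.~Manea. 2022.
Formal languages via theories over strings. arXiv:2205.00475.

\bibitem{day}
J.~D. Day, V.~Ganesh, P.~He, F.~Manea, and D.~Nowotka. 2018.
The satisfiability of extended word equations: the boundary between
decidability and undecidability. arXiv:1802.00523.

\bibitem{de}
V.~Diekert and M.~Elder. 2020.
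Solutions to twisted word equations and equations in virtually free groups.
\emph{Internat. J. Algebra Comput.} 30, 731--819.

\bibitem{dt}
J.-M. Dumont and A.~Thomas. 1989.
Syst\`emes de num\'eration et fonctions fractales relatifs aux substitutions.
\emph{Theor. Comput. Sci.} 65, 153--169.

\bibitem{ekr}
A.~Ehrenfeucht, J.~Karhum\"aki, and G.~Rozenberg. 1982.
The (generalized) Post correspondence problem with lists consisting of two
words is decidable. \emph{Theor. Comput. Sci.} 21, 119--144.

\bibitem{gambhir}
S.~Gambhir. 2026.
Satisfiability of word equations with length constraints is undecidable.
arXiv:2612.13897.

\bibitem{kmp}
J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski. 2000.
The expressibility of languages and relations by word equations.
\emph{J. ACM} 47, 483--505.

\bibitem{lb}
A.~W. Lin and P.~Barcel\'o. 2016.
String solving with word equations and transducers: towards a logic for
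analysing mutation XSS. In \emph{Proc. POPL 2016}, 123--136.

\bibitem{lothaire}
M.~Lothaire. 1983. \emph{Combinatorics on Words}. Addison-Wesley.

\bibitem{makanin}
G.~S. Makanin. 1977.
The problem of solvability of equations in a free semigroup.
\emph{Math. USSR Sb.} 32, 129--198.

\bibitem{mat}
Y.~V. Matiyasevich. 1993. \emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem{post}
E.~L. Post. 1946. A variant of a recursively unsolvable problem.
\emph{Bull. Amer. Math. Soc.} 52, 264--268.

\bibitem{ternary}
\emph{Undecidability of word equations with length constraints via a ternary
Euclidean algorithm}. Preprint, arXiv:2612.41401.

\end{thebibliography}

\end{document}
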